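# How Many Labels Does a Surviving Task Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Luthra, Bryant, Zhu and Galanti measure how well a binary task survives in a whitened rank-$r$ representation by its captured posterior energy $B$, and bound the $m$-shot error by roughly $1-B+r/m$. We ask how far any learning rule can improve a guarantee of this form. The obstruction is a representation made of $r$ unrelated clusters, and we prove that in two regimes no representation is harder. For every $B$, the minimax error from $n\le r/(50B)$ labels is exactly $\frac12[1-B+B(1-B/r)^n]$. For $B=1$, this formula holds for all $n\le r$ and is attained by minimum-norm interpolation, which remains optimal to within one label at every larger sample size. At large rank, the term $r/m$ for perfectly recovered tasks can therefore be divided by $4e\approx10.9$ and by no more. The same constant holds whenever $1-B=o(r/m)$ and $2m\ge r/B$. None of the results needs a tail assumption. The proof for general $B$ rests on a sharp spectral inequality for Bayesian prediction of binary labels.

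## 1 Introduction

A self-supervised representation is useful when downstream tasks can be learned on it from few labels. Luthra et al. (2026a) show that, after whitening, a single number $B\in[0,1]$ controls this. With $m$ examples per class, nearest-class-centroid (NCC) classification satisfies
$$
\mathrm{err}^{\rm NCC}_m\le 1-B+\frac{r-B}{m}+\frac{1-B}{1-B+2mB}. \tag{1}
$$
Even for a perfectly recovered task, (1) beats chance only after about $2r$ shots per class. This could be a weakness of the proof or of the classifier, or it could be all that $B$ and $r$ reveal about the task.

> ***What is the best error that rank and recoverability can guarantee, and which representation is the hardest?***

A natural candidate has $r$ clusters with unrelated labels, so that the learner must guess on every cluster it has not sampled. It is not evident that this is the worst case. One label settles a whole cluster, whereas a general representation may be heavy-tailed and may spread noisy evidence over many examples. We show that these features do not make the problem harder in the following senses.

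**(i)** For every $B$ and every $n\le r/(50B)$, clusters are exactly the worst case. This gives the minimax error in closed form.

**(ii)** For $B=1$, we determine the minimax error exactly for $n\le r$, and to within one label for all $n$. We extend this to the $m$-shot protocol and to multiclass tasks.

**(iii)** For $B<1$ and $n\ge r/B$, we prove upper and lower bounds whose estimation terms agree as $r$ grows. Their terms in $1-B$ differ by a logarithmic factor.

### 1.1 Related Work

**Few-shot transfer.** Luthra et al. (2026b) bound NCC error by directional class-distance-normalized variance, and show that their leading constant is optimal when the centroids are known. Bound (1) is a later guarantee for whitened features. We study the cost of a finite support set and optimize over all rules.

**Missing mass and minimax prediction.** Lower bounds from unseen atoms are classical (Ehrenfeucht et al., 1989; Haussler et al., 1994; Devroye and Lugosi, 1995), as is the constant $1/(2e)$ they produce. Berend and Kontorovich (2012) characterize the distributions with the largest expected missing mass. Our lower bound adapts this argument; the matching upper bounds are the new part. For general VC classes the argument is not tight (Li et al., 2001). For perfectly recovered tasks, the standard leave-one-out argument gives $r/(2(n+1))$, leaving a factor $e$. Kontorovich and Pinelis (2019) and Mourtada (2022) obtain exact results for two different problems: agnostic classification and regression with additive noise.

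**Interpolation and learning curves.** The randomized Kaczmarz analysis of Strohmer and Vershynin (2009) gives squared error $(1-1/r)^n$ when all embeddings have equal norm, or are sampled in proportion to their squared norm. We remove that requirement. Like Chen et al. (2022), we track an expected residual, and we couple it to the remaining dimension. Sollich and Halees (2002) and Ayme and Loureiro (2025) study spectral learning curves under squared loss; the former also consider a model with uncorrelated outputs. Our spectral inequality concerns classification error and uses a rule that is nonlinear in the labels. Randomized rounding of a regression score appears in Blum et al. (1994).

## 2 Problem Setup

### 2.1 Representations and Tasks

Let $X\sim P_X$, and let $F:\mathcal X\to\mathbb R^r$ satisfy $\mathbb E F(X)=0$ and $\mathbb E[F(X)F(X)^\top]=I_r$. A task is a label $Y\in\{\pm1\}$, described by its posterior score $\eta(x)=\mathbb E[Y\mid X=x]$. It is balanced if $\mathbb EY=0$. Its captured posterior energy is
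$$B(F)=\|\mathbb E[YF(X)]\|^2 .$$
Thus $B(F)=1$ exactly when $Y$ is almost surely a linear function of $F(X)$.

### 2.2 Minimax Few-Shot Error

A rule maps a support set $S$ and a test point $x$ to $g(x;S)\in[-1,1]$, and predicts $+1$ with probability $(1+g)/2$. Its *advantage* is $\mathbb E[Yg]$, and its error is $(1-\mathbb E[Yg])/2$. For $n\ge1$ i.i.d. labeled examples and $B\in(0,1]$, define
$$
\mathcal E_n(r,B)=\sup_{P_X,F}\ \inf_g\ \sup_{\substack{\eta\ \text{balanced}\\ B(F)\ge B}}\mathrm{err}(g).
$$
Define $\mathcal E^{\rm shot}_m(r,B)$ in the same way, with $m$ independent examples from each class.

The rule may depend on $P_X$ and $F$, which models unlimited unlabeled data. Replacing $X$ by $F(X)$ preserves $B(F)$, so our upper bounds also hold for rules that see only embeddings.

We write $\mathrm{clip}$ for truncation to $[-1,1]$, and set
$$
c_n=\max_{p\in[0,1]}p(1-p)^n=\frac{n^n}{(n+1)^{n+1}},\qquad \frac1{e(n+1)}\le c_n\le\frac1{en},
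$$
with $c_0=1$. All proofs are in Appendix A.

## 3 The Hardest Representation

### 3.1 A Missing-Mass Lower Bound

**Theorem 3.1 (Lower bound).** *For all $r,n,B$,*
$$
\mathcal E_n(r,B)\ge\tfrac12\big[1-B+B(1-B/r)^n\big].
$$
*If $n\ge r/B$, then also $\mathcal E_n(r,B)\ge\frac12[1-B+(r-1)c_n]$. Both bounds hold for $\mathcal E_m^{\rm shot}$ with $n=2m$. They are witnessed by representations that maximize the two-view objective $\mathbb E\langle F(X^{(1)}),F(X^{(2)})\rangle$ under centering and whitening.*

The obstruction therefore persists under perfect optimization of the self-supervised objective studied by Luthra et al. (2026a).

### 3.2 A Spectral Learning Curve for Binary Labels

To match the lower bound, we must handle every prior over tasks.

**Theorem 3.2 (Spectral learning curve).** *Let $\pi$ be a finitely supported distribution over scores $\eta:\mathcal X\to[-1,1]$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the kernel $\mathbb E_\pi[\eta(x)\eta(x')]$ on $L^2(P_X)$. From $n$ i.i.d. examples, the Bayes rule has average advantage at least*
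$$
\sum_j\gamma_j\,\min\Big\{1-(1-\gamma_j)^n,\ \frac1{25}\Big\}.
$$

For clusters of masses $\gamma_j$ with independent fair labels, the Bayes advantage is $\sum_j\gamma_j(1-(1-\gamma_j)^n)$. So whenever the cap is inactive, clusters are the least predictable prior with a given spectrum.

The proof uses a predictor with two parts. It copies a strongly correlated example if one is available. Otherwise it accumulates weak evidence as a product of rotations, which keeps the prediction bounded at little cost.

### 3.3 The Exact Error at Every Recoverability Level

**Theorem 3.3 (Exact minimax error).** *For every $B\in(0,1]$ and $n\le r/(50B)$,*
$$
\mathcal E_n(r,B)=\tfrac12\big[1-B+B(1-B/r)^n\big].
$$

This is a finite-sample identity. It allows arbitrary label noise, and it allows the posterior to lie partly outside the span of $F$.

## 4 Well-Recovered Tasks at Every Sample Size

### 4.1 Interpolation Is Minimax

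The *interpolation rule* takes the minimum-norm $\hat w$ satisfying $\langle\hat w,F(X_i)\rangle=Y_i$ on the support set, and outputs $g=\mathrm{clip}(2\langle\hat w,F(x)\rangle)$. It needs no further knowledge of $P_X$.

**Theorem 4.1 (Perfect recoverability).** *We have*
$$
\mathcal E_n(r,1)=\tfrac12(1-1/r)^n\quad(n\le r),\qquad
\tfrac{r-1}2c_n\le\mathcal E_n(r,1)\le\tfrac{r-1}2c_{n-1}\quad(n\ge r).
$$
*The interpolation rule attains both upper bounds.*

In the worst case, interpolation with $n+1$ labels is thus at least as good as any rule with $n$ labels. The next result treats the sampling protocol of (1).

**Theorem 4.2 ($m$ shots per class).** *For a balanced task with $B(F)=1$, the $m$-shot error of the interpolation rule is at most $\frac r4c_{m-1}$. If $2m\le r+2$, it is at most $\frac12(\frac r{r+2})^m$.*

By Theorem 3.1, the better of these bounds is optimal up to a factor $1+O(1/r)$, uniformly in $m$. In particular,
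$$
\mathcal E^{\rm shot}_m(r,1)=\big(1+O(1/r)\big)\,\frac r{4em}\qquad(2m\ge r),
$$
whereas (1) gives $(r-1)/m$. The table evaluates the bounds at $r=128$ and $B=1$.

| Bound | $m=10$ | $m=100$ | $m=500$ |
|---|---|---|---|
| NCC upper bound (1) | 12.7 | 1.27 | 0.254 |
| Interpolation upper bound (Theorem 4.2) | 0.429 | 0.119 | 0.0236 |
| Lower bound for every rule (Theorem 3.1) | 0.427 | 0.116 | 0.0233 |

### 4.2 Multiclass Tasks

Call a $K$-class task perfectly recovered if every class indicator is an affine function of $F(X)$. The class proportions are arbitrary.

**Corollary 4.3.** *For $n\le r+1$, the minimax error over perfectly recovered $K$-class tasks is $(1-\frac1K)(\frac r{r+1})^n$. For $n\ge r+1$, it lies between $(1-\frac1K)\,r\,c_n$ and $(1-\frac1K)\,r\,c_{n-1}$. The hard representation is the top eigenspace of a two-view operator with $\lambda_r=1$ and $\lambda_{r+1}=0$.*

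Here even the largest possible eigengap does not improve the guarantee.

### 4.3 Imperfect Recoverability

Exact interpolation is sensitive to noise, but its optimal constant survives small amounts of it.

**Theorem 4.4 (Stability).** *For all $r,n,B$ and $\theta\in(0,1)$,*
$$
2\mathcal E_n(r,B)\le\frac{r\,c_n}\theta+(1-B)\Big(1+\frac1{\theta B}\log\frac1{1-\theta B}\Big).
$$

Letting $\theta\uparrow1$ and using Theorem 3.1 gives, for $B<1$ and $n\ge r/B$,
$$
(r-1)c_n\ \le\ 2\mathcal E_n(r,B)-(1-B)\ \le\ r\,c_n+\frac{1-B}B\log\frac1{1-B}.
$$
If $r\to\infty$, $n\ge r/B$ and $1-B=o(r/n)$, then letting $\theta\uparrow1$ slowly gives $\mathcal E_n(r,B)\sim r/(2en)$.

This asymptotic also holds for $m$ shots, with $2m$ in place of $n$. To see this, draw $2m-\lceil4\sqrt{m\log m}\rceil$ fair labels and fill them with examples from the support set. By Hoeffding's inequality, this simulates an i.i.d. sample except with probability at most $2m^{-4}$.

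For the remaining parameters, a second-moment calculation like the one behind (1) shows that clusters are close to the worst case.

**Proposition 4.5.** *For all $r,n,B$,*
$$
\frac{e}{e+1}\,B\big(1-(1-B/r)^n\big)\le1-2\mathcal E_n(r,B)\le B\big(1-(1-B/r)^n\big).
$$

## 5 Discussion and Limitations

In the regimes above, a guarantee based on rank and recoverability is exactly as strong as one for memorizing cluster labels. Explaining good transfer from $n\ll r$ labels therefore requires additional structure.

We have not determined the exact error when $B<1$ and $n>r/(50B)$. Removing the cap in Theorem 3.2 would settle that case, and we do not know whether it can be removed. The constant $50$ is not optimized.

Our rules are randomized, and the results do not identify the worst-case error of NCC itself. The rules behind Theorems 3.3 and 4.4 come from minimax duality and depend on the unlabeled distribution. We make no claim about their computational cost.

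## References

- A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174, 2025.
- D. Berend and A. Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503, 2022.
- L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
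- A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 2019.
- Y. Li, P. Long and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 2001.
- A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026a.
- A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026b.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
- P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.
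- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Proofs

### A.1 Preliminaries

**Rounding.** For every real $z$, we have $1-\mathrm{clip}(2z)\le(1-2z)_+\le(1-z)^2$. Taking $z=Ys$ shows that any score $s$ gives a rule $g=\mathrm{clip}(2s)$ with
$$
2\,\mathrm{err}(g)\le\mathbb E(Y-s)^2. \tag{2}
$$

**Duality.** Fix $P_X$ and $F$. Rules form the unit ball of $L^\infty(P_X^{n+1}\otimes\mathrm{Unif}\{\pm1\}^n)$, which is convex and weak-\* compact. The advantage on task $\eta$ is the integral of $g$ against $\eta(x)\prod_i(1+y_i\eta(x_i))$, so it is linear and weak-\* continuous in $g$.

The minimax theorem (Fan, 1953) exchanges the two optimizations for a biaffine payoff on convex sets, provided one set is compact and the payoff is continuous on it. It therefore suffices to bound the Bayes error for each finitely supported prior $\pi$ on admissible tasks.

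**The prior spectrum.** Let $\mathcal H=L^2(\pi)$, and define $v_x\in\mathcal H$ by $v_x(\eta)=\eta(x)$. Then $\|v_x\|\le1$. Put $\Gamma=\mathbb E[v_X\otimes v_X]$, so that $0\preceq\Gamma\preceq I$.

For $Jf=\mathbb E[f(X)v_X]$, we have $\Gamma=JJ^*$, while $J^*J$ has the kernel of Theorem 3.2. Hence the nonzero eigenvalues of $\Gamma$ are the $\gamma_j$; we pad the list with zeros if necessary. If every task in the support of $\pi$ has $B(F)\ge B$, orthonormality of the coordinates $F_j$ gives
$$
\sum_{j\le r}\gamma_j\ge\sum_{j\le r}\|JF_j\|^2=\mathbb E_\pi B(F)\ge B. \tag{3}
$$

**Tangents.** Let $\alpha_t\gamma+\beta_t$ be the tangent to $\gamma(1-\gamma)^t$ at $\gamma=p$. Then $\alpha_0=1$, $\beta_0=0$, and for $t\ge1$,
$$
\alpha_t=(1-p)^{t-1}\big(1-(t+1)p\big),\qquad\beta_t=tp^2(1-p)^{t-1}. \tag{4}
$$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Choose $p_1,\dots,p_r>0$ with sum $B$. Give mass $1-B$ to an atom $\circ$, and mass $p_j/2$ to each atom $(j,\sigma)$ with $\sigma=\pm1$. With $\mathbf e_j$ the standard basis, define for $\omega\in\{\pm1\}^r$
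$$
F(\circ)=0,\quad F(j,\sigma)=\sigma\mathbf e_j/\sqrt{p_j},\qquad\eta_\omega(\circ)=0,\quad\eta_\omega(j,\sigma)=\sigma\omega_j .
$$
Then $F$ is centered and whitened, and each task is balanced with $B(F)=B$.

Draw $\omega$ uniformly. An example has index $j$ with probability $p_j$, even conditionally on its class and on $\omega$. If no support example has index $j$, then $\omega_j$ is still uniform given the support set. Every rule therefore errs with probability $1/2$ on unseen indices and on $\circ$. Under either protocol, its average error is at least
$$
\tfrac12\Big[1-B+\sum_jp_j(1-p_j)^n\Big].
$$
For the first bound take $p_j=B/r$. For the second take $p_1=\dots=p_{r-1}=1/(n+1)$, which leaves $p_r>0$ when $n\ge r/B$.

For the two-view model, let the latent instance consist of the atom and a hidden fair coin, which supplies the label on $\circ$. Let each view consist of the atom and independent nuisance noise. Then $F$ has objective value $r$, the maximum allowed by Cauchy–Schwarz. The law of the views does not depend on $\omega$. ∎

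**Proof of Theorem 3.2.** Let $h(\gamma)=1-(1-\gamma)^n$. Fix a test point $x$, and put $u=v_x$ and $k(x')=\langle u,v_{x'}\rangle$. We construct a predictor for the label at $x$ with advantage at least
$$
T=\big\langle u,\min\{h(\Gamma),\tfrac1{25}\}\,u\big\rangle .
$$
The Bayes rule does at least as well at every $x$, so averaging over $x$ proves the theorem. Throughout, $\int_Ef$ means $n\,\mathbb E[f(X)\mathbf 1_E(X)]$, and $v$ stands for $v_X$.

*Step 1: strongly correlated examples.* Let $H=\{|k|>1/2\}$, with complement $N$, and put
$$q=P_X(H),\qquad\delta=nq,\qquad W=\int_H(1-k^2).$$
If the support set meets $H$, take its first example in $H$ and output $Y_i\,\mathrm{sign}\,k(X_i)$. This contributes $h(q)\,\mathbb E[|k|\mid H]\ge h(q)/2$ to the advantage, understood as zero if $q=0$. If $h(q)\ge2/25$, we finish by outputting $0$ in all other cases.

Assume now that $h(q)<2/25$. Set $b=(1-q)^{n-1}$ and $\Lambda=1/(25b)$. Since $b\ge1-h(q)$ and $h$ is concave,
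$$
b\ge\tfrac{23}{25},\qquad\Lambda\le\tfrac1{23},\qquad b\delta\le h(q)\le\delta,\qquad\delta\le2\Lambda .
$$
On $H$ we have $1-|k|\le\frac23(1-k^2)$. The contribution is therefore at least
$$h(q)-\tfrac23W\ge h(q)-\tfrac34bW.$$

*Step 2: the remaining target.* Put $A=n\Gamma=\int v\otimes v$ and $L=\langle u,\min\{A,\Lambda\}u\rangle\le\Lambda$. The tangent to $h$ at $q$, together with $h(q)\ge b\delta$, gives
$$
\min\{h(\gamma),\tfrac1{25}\}\le h(q)-b\delta+b\min\{n\gamma,\Lambda\}.
$$
Hence $T\le h(q)-b\delta+bL$. It remains to gain advantage $bR$ on the event that all examples lie in $N$, where
$$
R=L-\delta+\tfrac34W\le\Lambda .
$$
If $R\le0$, output $0$ on this event. Assume from now on that $R>0$.

*Step 3: a product of rotations.* For a function $\psi:N\to[-1,1]$ chosen below, output
$$
g=\operatorname{Im}\prod_{j=1}^n\Big(\sqrt{1-\psi(X_j)^2}+\mathrm i\,Y_j\psi(X_j)\Big)\in[-1,1].
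$$
Put $z=\int_N\psi v\in\mathcal H$, $V=\int_N\psi^2$ and $\chi=\mathbb E[\sqrt{1-\psi^2}\,\mathbf 1_N]$. Given $\eta$, the expectation of $g$ restricted to our event is $\operatorname{Im}(\chi+\mathrm iz(\eta)/n)^n$.

The base of this power has modulus at most $1-q$. By Taylor's theorem and $q\le1/n$, the expectation differs from $\chi^{n-1}z(\eta)$ by at most
$$
\frac{n-1}{2n}(1-q)^{n-2}z(\eta)^2\le\frac b2z(\eta)^2 .
$$
Also $\chi\ge1-q-V/n\ge0$, so Bernoulli's inequality gives $\chi^{n-1}\ge b(1-V)$. Multiply by $u(\eta)\in[-1,1]$ and average over $\pi$. Provided $\langle u,z\rangle\ge0$, the gain is at least
$$
b\big[(1-V)\langle u,z\rangle-\tfrac12\|z\|^2\big]. \tag{5}
$$

*Step 4: choice of $\psi$.* Let $G=\min\{1,\Lambda/A\}$, equal to $1$ on $\ker A$. Then
$$AG=\min\{A,\Lambda\},\qquad(I-G)^{1/2}AG=\Lambda(I-G)^{1/2}.$$
Define
$$
\varphi=\langle Gu,v\rangle,\qquad\psi=\mathrm{clip}(2\varphi),\qquad U=\int_N\varphi^2,\qquad\varepsilon=\Lambda\langle u,(I-G)u\rangle .
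$$
The identities for $G$ give $\int\varphi k=L$ and $\int\varphi^2=L-\varepsilon\le\Lambda$. In particular, $V\le4U\le4\Lambda<1$.

Since $(2|\varphi|-1)_+\le\varphi^2$, we have $|\psi-2\varphi|\le\varphi^2$. On $N$, this gives $\psi k\ge2\varphi k-\varphi^2/2$. On $H$, we use $2\varphi k-\varphi^2\le k^2$. Therefore
$$
\langle u,z\rangle\ge\int(2\varphi k-\varphi^2)-\int_Hk^2+\frac U2=R+\Sigma,
\qquad\Sigma:=\frac U2+\frac W4+\varepsilon . \tag{6}
$$

*Step 5: the size of $z$.* Let $z_0=\int_N\varphi v$, so that $\|z-2z_0\|\le U$. For any unit vector $\xi$, Cauchy–Schwarz gives
$$\langle\xi,G^{1/2}z_0\rangle^2\le U\langle\xi,AG\xi\rangle\le\Lambda U.$$
Thus $\|G^{1/2}z_0\|^2\le\Lambda U$.

For the complementary part, write
$$
z_0=AGu-\kappa u-\rho,\qquad\kappa=\int_H\varphi k,\qquad\rho=\int_H\varphi\,(v-ku).
$$
Since $\|v-ku\|^2\le1-k^2$, Cauchy–Schwarz gives $\|\rho\|^2\le\Lambda W$.

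Since $\|G-I/2\|\le1/2$, we have $|\varphi-k/2|\le1/2$, and hence $-1/8\le\varphi k\le1$. So $-\Lambda/4\le\kappa\le2\Lambda$, which gives $|\Lambda-\kappa|\le5\Lambda/4$. Consequently,
$$
\|(I-G)^{1/2}z_0\|^2\le\Lambda\big(\tfrac54\sqrt\varepsilon+\sqrt W\big)^2\le6\Lambda\big(\varepsilon+\tfrac W4\big).
$$
Adding the two parts and using $U\le\Lambda$, we obtain
$$
\|z\|^2\le6\|z_0\|^2+3U^2\le\Lambda\big[9U+36(\varepsilon+\tfrac W4)\big]. \tag{7}
$$

*Step 6: conclusion.* By (6) and (7), the bracket in (5) is at least
$$
R+\Sigma-4\Lambda U-4\Lambda\Sigma-\Lambda\big[\tfrac92U+18(\varepsilon+\tfrac W4)\big]\ \ge\ R+(1-22\Lambda)\Sigma\ \ge\ R .
$$
This is the gain required in Step 2. ∎

**Proof of Theorem 3.3.** Put $p=B/r\le1/(50n)$. The function $\gamma(1-\gamma)^n$ is increasing and concave on $[0,1/(n+1)]$, and decreasing afterwards. It therefore lies below its tangent $\alpha_n\gamma+\beta_n$ on all of $[0,1]$.

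By (4), we have $0\le1-\alpha_n\le2np\le1/25$ and $\beta_n\ge0$. Hence
$$
\gamma\min\{1-(1-\gamma)^n,\tfrac1{25}\}\ge(1-\alpha_n)\gamma-\beta_n .
$$
Sum this over the top $r$ eigenvalues. By Theorem 3.2 and (3), every admissible prior has Bayes advantage at least
$$(1-\alpha_n)B-r\beta_n=B-B(1-p)^n.$$
Duality gives the upper bound on the error, and Theorem 3.1 matches it. ∎

### A.3 Proofs for Section 4

**Lemma A.1.** *Suppose that $0<a_0\le d_0$, and that for every $t$ and $p\in[0,1]$,*
$$
a_{t+1}\le(1-2p)a_t+p^2d_t,\qquad d_{t+1}\le d_t-a_t .
$$
*Then $a_n\le(d_0-a_0)c_{n-1}$. If $n\le d_0/a_0$, then also $a_n\le a_0(1-a_0/d_0)^n$.*

*Proof.* Fix $p\le1/n$. By (4), $\alpha_t,\beta_t\ge0$ for $t<n$, and
$$
\alpha_{t+1}=(1-2p)\alpha_t-\beta_t,\qquad\beta_{t+1}=p^2\alpha_t+\beta_t .
$$
So $\alpha_ta_{n-t}+\beta_td_{n-t}$ is nondecreasing in $t\in\{0,\dots,n\}$, which gives $a_n\le\alpha_na_0+\beta_nd_0$. Take $p=1/n$ for the first claim and $p=a_0/d_0$ for the second. ∎

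**Lemma A.2.** *Let $Z\in\mathbb R^d$ satisfy $\mathbb EZZ^\top=I$, and let $y=M^\top Z$ satisfy $\|y\|=1$ almost surely. Minimum-norm interpolation of $n$ i.i.d. examples has expected squared error at most $(d-1)c_{n-1}$. For $n\le d$, the error is at most $(1-1/d)^n$.*

*Proof.* Let $Q_t$ project onto $\{Z_1,\dots,Z_t\}^\perp$. The interpolator is $(I-Q_t)M$, and its squared error is $\|Q_tM\|_F^2$.

Condition on the first $t$ examples. Write $y=y_{t+1}$, $z=Q_tZ_{t+1}$ and $f=M^\top z$. Isotropy gives
$$
\mathbb E\langle y,f\rangle=\mathbb E\|f\|^2=\|Q_tM\|_F^2,\qquad\mathbb E\|z\|^2=\operatorname{Tr}Q_t .
$$
Since $Q_{t+1}M=Q_{t+1}(Q_tM-pzy^\top)$,
$$
\|Q_{t+1}M\|_F^2\le\|Q_tM\|_F^2-2p\langle y,f\rangle+p^2\|z\|^2 .
$$
Since $\|y\|=1$, and $f=0$ whenever $z=0$,
$$
\operatorname{Tr}Q_t-\operatorname{Tr}Q_{t+1}=\mathbf 1\{z\ne0\}\ge2\langle y,f\rangle-\|f\|^2 .
$$
Taking expectations, Lemma A.1 applies to $a_t=\mathbb E\|Q_tM\|_F^2$ and $d_t=\mathbb E\operatorname{Tr}Q_t$, with $a_0=1$ and $d_0=d$. ∎

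**Proof of Theorem 4.1.** Apply Lemma A.2 to $Z=F(X)$ and $y=Y$, and then use (2). The lower bounds are Theorem 3.1. ∎

**Proof of Theorem 4.2.** Write $Y=\langle w,F(X)\rangle$, and reveal one example from each class per round. Condition on the past rounds, and let $Q$ project onto the orthogonal complement of their embeddings. Put $u=Qw$, $a=\|u\|^2$ and $d=\operatorname{Tr}Q$.

For the next pair $X_+,X_-$, put $z_\pm=\pm QF(X_\pm)$ and $f_\pm=\langle u,z_\pm\rangle$. Centering, balance and whitening give
$$\mathbb Ez_\pm=u,\qquad\mathbb E[z_+z_+^\top+z_-z_-^\top]=2Q.$$
Let $\Delta a$ and $\Delta d$ be the decreases in $a$ and $d$ during this round. As in Lemma A.2,
$$
\mathbb E[a-\Delta a]\le\mathbb E\big\|u-\tfrac p2(z_++z_-)\big\|^2=(1-2p)a+\tfrac{p^2}2(d+a). \tag{8}
$$

The decrease $\Delta d$ is the rank of $\{z_+,z_-\}$. Let $\Pi$ be the event that these vectors are nonzero and parallel. Off $\Pi$, the rank counts the nonzero vectors. On $\Pi$, it equals $1\ge2(f_++f_-)-(f_++f_-)^2$. In both cases,
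$$\Delta d\ge\sum_\pm(2f_\pm-f_\pm^2)-2f_+f_-\mathbf 1_\Pi,$$
so $\mathbb E\Delta d\ge2a-2\,\mathbb E[f_+f_-\mathbf 1_\Pi]$.

For a line $\ell$ through the origin, let $\pi_\pm(\ell)$ be the probability that $z_\pm$ spans $\ell$. Put $A_\pm(\ell)=\mathbb E[f_\pm;\,z_\pm\text{ spans }\ell]$, and let $u_\ell$ be the projection of $u$ onto $\ell$. The second-moment identity gives
$$\sum_\pm\mathbb E[f_\pm^2;\,z_\pm\text{ spans }\ell]\le2\|u_\ell\|^2.$$
Only countably many lines have positive probability. By independence and Cauchy–Schwarz,
$$
\mathbb E[f_+f_-\mathbf 1_\Pi]=\sum_\ell A_+A_-\le\tfrac14\sum_\ell(A_++A_-)^2\le\tfrac12\sum_\ell(\pi_++\pi_-)\|u_\ell\|^2\le\mathbb E\Delta a .
$$
The last step holds because $\Delta a\ge\|u_\ell\|^2$ whenever either vector spans $\ell$.

Thus $d/2+a$ decreases by at least $a$ in expectation. Together with (8), this lets us apply Lemma A.1 over $m$ rounds to the expectations of $a$ and $d/2+a$, which start at $1$ and $r/2+1$. Finish with (2). ∎

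**Proof of Corollary 4.3.** Apply Lemma A.2 to $Z=(1,F(X))$ and $y=(\mathbf e_Y-\mathbf 1/K)/\sqrt{1-1/K}$. Undoing the normalization gives a score $s\in\mathbb R^K$ for which $\mathbb E\|s-\mathbf e_Y\|^2$ is at most $1-1/K$ times the bound of the lemma, with $d=r+1$.

The numbers $(2s_c-\|s\|^2)_+$ sum to at most one. Indeed, if $j$ of them are positive, their sum is at most $2\sqrt j\|s\|-j\|s\|^2\le1$. Predict each class $c$ with at least this probability. The error is then at most $\mathbb E\|s-\mathbf e_Y\|^2$.

For the lower bound, take $r+1$ atoms with independent uniform labels, and let $F$ be an orthonormal basis of the centered functions on them. Every such task is perfectly recovered. The Bayes error is $(1-1/K)\sum_jp_j(1-p_j)^n$, and we choose the masses as in Theorem 3.1.

Let each view consist of the atom and independent noise. The two-view operator $f\mapsto\mathbb E[f(X^{(2)})\mid X^{(1)}]$, restricted to centered functions, is then the projection onto the span of $F$. ∎

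**Proof of Theorem 4.4.** Fix an admissible prior $\pi$. Let $\zeta_1,\dots,\zeta_r\in\mathcal H$ be top orthonormal eigenvectors of $\Gamma$, using fewer if $\dim\mathcal H<r$. Put
$$
\zeta=(\zeta_j(\eta))_j,\qquad x=(\langle v_X,\zeta_j\rangle)_j,\qquad\xi=Y-\langle x,\zeta\rangle,\qquad C=\mathrm{diag}(\gamma_j).
$$
These definitions give
$$
\mathbb E\zeta\zeta^\top=I,\qquad\mathbb Exx^\top=C,\qquad\mathbb E[\xi x\mid\eta]=0,\qquad\mathbb E[\xi^2\mid X]=1-\|x\|^2 .
$$
By (3), $\mathbb E\xi^2\le1-B$.

*The estimator.* For $s\in[0,1]$, define
$$\omega(s)=\int_0^1\frac{dt}{1-\theta st}=\frac1{\theta s}\log\frac1{1-\theta s}.$$
Set $\omega_i=\omega(\|x_i\|^2)$, $\widehat C=\frac1{n+1}\sum_i\omega_ix_ix_i^\top$ and $D=(C-\widehat C)_+$. Let $\hat\zeta$ minimize the nonnegative quadratic
$$
\Psi(z)=z^\top Dz+\frac1{n+1}\sum_i\omega_i(Y_i-\langle x_i,z\rangle)^2 .
$$
Since $D+\widehat C\succeq C$, we have $(\hat\zeta-\zeta)^\top C(\hat\zeta-\zeta)\le\Psi(\zeta)$. The inputs are independent of $\eta$, so
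$$
\mathbb E(Y-\langle x,\hat\zeta\rangle)^2\le(1-B)+\mathbb E\operatorname{Tr}D+\mathbb E\big[(1-\|x\|^2)\,\omega(\|x\|^2)\big]. \tag{9}
$$
The integral formula shows that $\tau\mapsto\tau\,\omega(1-\tau)$ is increasing and concave. By Jensen's inequality, the last term of (9) is at most $(1-B)\,\omega(B)$.

*The trace term.* For independent bounded random symmetric matrices $M_i$, Lemma 3.4 of Tropp (2012) states that
$$\mathbb E\operatorname{Tr}\exp\sum_iM_i\le\operatorname{Tr}\exp\sum_i\log\mathbb Ee^{M_i}.$$
The weights were chosen so that $\exp(-\theta\omega_ix_ix_i^\top)=I-\theta x_ix_i^\top$. Using $t_+\le e^{t-1}$, we obtain
$$
\begin{aligned}
\theta(n+1)\,\mathbb E\operatorname{Tr}D
&\le\mathbb E\operatorname{Tr}\exp\Big(\theta(n+1)C-I-\theta\sum_i\omega_ix_ix_i^\top\Big)\\
&\le\sum_{j\le r}e^{(n+1)\theta\gamma_j-1}(1-\theta\gamma_j)^n\le r(n+1)c_n .
\end{aligned}
$$
The last step holds because $e^{(n+1)t-1}(1-t)^n$ is largest on $[0,1]$ at $t=1/(n+1)$. Substitute into (9), and apply (2) and duality. ∎

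**Proof of Proposition 4.5.** The upper bound is Theorem 3.1. For the lower bound, use the score $\tau\sum_iY_i\langle F(X_i),F(x)\rangle$ with $\tau=B/(r+(n-1)B)$. By (2), its advantage is at least
$$
2\tau nB(F)-\tau^2\big(nr+n(n-1)B(F)\big)\ge\frac{nB^2}{r+(n-1)B},
$$
since the left side increases with $B(F)$.

Put $p=B/r$. The case $p=1$ is immediate. Otherwise let $t=np/(1-p)$, so that $(1-p)^n\ge e^{-t}$. The ratio of the upper bound to the displayed quantity is at most
$$
(1-e^{-t})\Big(1+\frac1t\Big)=1+\frac1t\int_0^tse^{-s}\,ds\le1+\frac1e .\qquad∎
$$
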